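# The Price of Misspecification for Composite Likelihood in Bounded-Degree Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fitting an Ising model to samples from an arbitrary distribution. The model has $N$ variables, a known graph of maximum degree $\Delta$, and parameters bounded by $\beta$, with $\Delta$ and $\beta$ fixed. Let $\kappa$ be the KL divergence from the data distribution to the best such model. For $\kappa\ge 1/N$ and polynomially many samples, pseudolikelihood comes within $O(\sqrt{N\kappa})$ of the best log loss, and within $O(\kappa)$ if $(\Delta-1)\tanh\beta<1$.

Our main result is a matching lower bound when $(\Delta-1)\tanh\beta>1$. Unless NP = RP, no polynomial-time algorithm that outputs a model from the class improves the worst-case bound $O(\sqrt{N\kappa})$ by more than a constant factor, at any level $N^{-1+\epsilon}\le\kappa\le N^{1-\epsilon}$. At the cost of a factor $\log(2N/\kappa)$, the lower bound extends up to $\kappa=N$, and to algorithms that may output an Ising model on any graph with weights at most $N$.

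## 1 Introduction

Maximum likelihood estimation (MLE) in a Markov random field requires the partition function, which is hard to approximate. Maximum pseudolikelihood estimation (MPLE) [3] and maximum composite likelihood estimation (MCLE) [16] use tractable conditional probabilities instead. Bradley and Guestrin [5] proved finite sample bounds for these estimators when the data come from the model.

Real data do not come from the model, and Bradley and Guestrin asked what happens in that case. They conjectured that MCLE should outperform MPLE, since larger components bring it closer to MLE. Behind their conjecture is a broader question: if a model fits the data well but not perfectly, how good a fit can any tractable method find?

We answer this question in the worst case for Ising models with bounded degree and bounded parameters. Let $\kappa\ge1/N$ be the KL divergence of the best fit. With enough samples, MPLE has excess log loss $O(\sqrt{N\kappa})$. This looks like a poor guarantee, since a misfit of one nat may grow to $\sqrt N$ nats. Below the tree uniqueness threshold the bound is indeed loose, and the excess is $O(\kappa)$.

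Above the threshold, the $\sqrt{N\kappa}$ loss cannot be avoided in polynomial time. For $N^{-1+\epsilon}\le\kappa\le N^{1-\epsilon}$, and assuming NP ≠ RP, MPLE is optimal up to a constant among all polynomial-time algorithms that return a model from the class. No tractable choice of likelihood components, and no method of approximate inference, has a worst-case guarantee of smaller order.

Well-specified parameter learning is tractable on both sides of the uniqueness threshold. Our results show that a misspecification of $N^{-1+\epsilon}$ nats is enough to make that threshold a computational barrier for learning.

## 2 Related Work

Ising parameters can be learned efficiently at every fixed temperature when the model is correct [13, 23]. Under misspecification, Liang and Jordan [15] compared estimators asymptotically, and Abbeel et al. [1] bounded the error of their method in terms of the factors that the model omits. Diakonikolas et al. [9] learned Ising models from corrupted samples under Dobrushin's condition. Local objectives are known to be insensitive to the weights of well-separated modes [8, 14]. That observation concerns particular estimators, while our lower bounds cover all polynomial-time ones.

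The closest hardness results are those of Montanari [17] and Bresler et al. [6], who showed that recovering parameters from moments is hard. Their reductions do not supply samples from a distribution near the model, and they give no rate in $\kappa$. Risteski and Vuong [20] proved a cryptographic phase transition for learning to sample. Bezáková et al. [4] proved hardness of identity testing with models whose dominant phase encodes a hard problem, an idea we also use.

Our reduction uses the PCP theorem [2, 18] and the gadgets of Sly [21] and later authors [7, 11, 22]. It hides a satisfying assignment by secret sharing, as in locally simulatable proofs [10] and private circuits [12]. Our upper bounds use a standard Hellinger and change-of-measure argument (c.f., [25]).

## 3 Learning Ising Parameters

Let $G$ be a graph with $N$ vertices and maximum degree $\Delta\ge3$. For $y\in\{\pm1\}^N$, write

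$$P_\theta(y)=\frac{1}{Z(\theta)}\exp\big(\theta^T\phi(y)\big).$$

Here $\phi$ lists $y_i$ for each vertex and $y_iy_j$ for each edge. There are $r=O(N)$ parameters, ranging over $\Theta=[-\beta,\beta]^r$. Positive constants $c,C$ depend only on $\Delta$ and $\beta$ and may change between lines. Logarithms are natural.

We receive $n$ i.i.d. samples from an arbitrary distribution $P$. Let $\theta^*$ minimize the log loss $\ell_L(\theta)=\mathbf E_P[-\log P_\theta(Y)]$ over $\Theta$. Define the *misspecification* and the *regret* by

$$\kappa(P)=\mathrm{KL}(P\|P_{\theta^*}),\qquad R(\theta)=\ell_L(\theta)-\ell_L(\theta^*)=\mathrm{KL}(P\|P_\theta)-\kappa(P).$$

Given components $A_i$ that cover the vertices, the composite likelihood loss is

$$\ell_{CL}(\theta)=\mathbf E_P\Big[-\sum_i\log P_\theta(Y_{A_i}\mid Y_{\setminus A_i})\Big].$$

MCLE returns any $\hat\theta\in\Theta$ whose empirical loss $\hat\ell_{CL}$ is within $1/n$ of the minimum over $\Theta$. For MPLE, whose components are single vertices, this takes polynomial time.

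Call the estimator *$\chi$-colorable* if its components split into $\chi$ groups such that the components in each group are disjoint and non-adjacent. MPLE has $\chi\le\Delta+1$. The two-comb estimator of [5] has $\chi=2$.

## 4 Regret Bounds for Composite Likelihood

This section gives upper bounds. All proofs are in the appendix. We write

$$\kappa_n=\kappa(P)+\frac{N\log(2nN)}{n}.$$

### 4.1 Parameter Estimation

**Theorem 4.1.** ***(Parameter error)*** *For every $P$, every $\chi$-colorable MCLE satisfies*

$$\mathbf E\|\hat\theta-\theta^*\|_2^2\le C\chi\,\kappa_n .$$

The contribution of misspecification to the parameter error therefore does not grow with $N$, at any fixed temperature.

### 4.2 Log Loss

**Theorem 4.2.** ***(Regret)*** *For every $P$, every $\chi$-colorable MCLE satisfies*

$$\mathbf E\,R(\hat\theta)\le C\min\big\{\sqrt{\chi N\kappa_n},\ \chi N\kappa_n\big\}.$$

*If $(\Delta-1)\tanh\beta<1$, then $\mathbf E\,R(\hat\theta)\le C\chi\kappa_n$.*

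The factor $N$ enters because a small parameter error can shift the relative weights of two phases that differ on many variables.

## 5 Bounds for All Polynomial-Time Learners

A *polynomial-time learner* is a randomized algorithm that receives $G$ and $\mathrm{poly}(N)$ samples and runs in time $\mathrm{poly}(N)$. Let $\kappa=\kappa(N)$ be computable in time $\mathrm{poly}(N)$.

The learner *has regret $\rho(N)$ at level $\kappa$* if the following holds for all large $N$. For every $G$ and every $P$ with $\kappa(P)\le\kappa$, its output has regret at most $\rho(N)$ with probability at least $2/3$.

By Theorem 4.2 and Markov's inequality, MPLE has regret $C\sqrt{N\kappa}$ at every level $\kappa\ge1/N$. Our main theorem matches this bound.

**Theorem 5.1.** ***(Optimality of MPLE)*** *Assume $(\Delta-1)\tanh\beta>1$ and NP ≠ RP. There is $c>0$ such that, for every $\epsilon>0$ and every level*

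$$N^{-1+\epsilon}\le\kappa\le N^{1-\epsilon},$$

*no polynomial-time learner with output in $\Theta$ has regret $c\sqrt{N\kappa}$ at level $\kappa$.*

The next theorem loses a logarithm, but it covers larger misspecification and more general outputs.

**Theorem 5.2.** ***(Larger misspecification, arbitrary output graphs)*** *Assume $(\Delta-1)\tanh\beta>1$ and NP ≠ RP. There is $c>0$ such that, for every $\epsilon>0$ and every level $N^{-1+\epsilon}\le\kappa\le N$, no polynomial-time learner has regret*

$$\frac{c\sqrt{N\kappa}}{\log(2N/\kappa)}$$

*at level $\kappa$. This holds even if the learner may output an Ising model on any graph, with parameters of magnitude at most $N$.*

For example, suppose the misspecification is a constant $\eta\le1$ per variable. Under these assumptions, the best achievable regret per variable lies between $c\sqrt\eta/\log(2/\eta)$ and $C\sqrt\eta$.

We can also state the results as approximation ratios.

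**Corollary 5.3.** ***(Phase transition)*** *With polynomially many samples, MPLE satisfies $\mathbf E\,\mathrm{KL}(P\|P_{\hat\theta})\le CN\kappa(P)+1/N$.*

- *If $(\Delta-1)\tanh\beta<1$, the factor $CN$ can be replaced by $C$.*
- *If $(\Delta-1)\tanh\beta>1$ and NP ≠ RP, then for every $\epsilon\in(0,1)$, no polynomial-time learner with output in $\Theta$ guarantees $\mathrm{KL}(P\|P_{\hat\theta})\le N^{1-\epsilon}\kappa(P)+1$ with probability $2/3$.*

## 6 Structure of the Hard Instances

The plan is to build a model with a hidden phase that encodes a satisfying assignment and never occurs in the data. A good fit must give that phase little weight.

The difficulty is that the learner controls every parameter. It can penalize any local pattern that is rare in the data, and so suppress the hidden phase without knowing anything about it. We prevent this with two candidate hidden phases, only one of which exists. The pairwise marginals of the data lie exactly halfway between those of the candidates. Any change that penalizes one candidate then favors the other, so a good fit reveals which one exists.

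A *gap formula of size $K$* is a 3-CNF formula with at most $K$ clauses on $3K$ variables, each variable occurring $O(1)$ times. Either it is satisfiable, or every assignment violates at least $\gamma K$ clauses. Here $\gamma\in(0,1)$ is an absolute constant.

**Lemma 6.1.** ***(Concealed solutions)*** *From gap formulas $\Phi_0,\Phi_1$ of size $K$, one can construct the following in polynomial time, on $\{\pm1\}^L$ with $L=O(K)$:*

- *Quadratic polynomials $\mathrm{pen}\ge0$ and $t$, with $O(1)$ coefficients and each variable in $O(1)$ monomials. Flipping one bit changes $t$ by at most 1.*
- *A uniform sampler for a set $\mathcal D$ on which $\mathrm{pen}=t=0$.*
- *For all coordinates $u,v$, two laws $\pi^0_{uv},\pi^1_{uv}$ whose average is the law of $(z_u,z_v)$ for uniform $z\in\mathcal D$.*

*Suppose $\Phi_\sigma$ is satisfiable and $\Phi_{1-\sigma}$ is not, and put $t_\sigma=(2\sigma-1)t$. Then:*

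1. *Every $z$ has Hamming distance $\mathrm{dist}(z,\mathcal D)\le C\,\mathrm{pen}(z)$, or has $t_\sigma(z)\ge K/2$.*
2. *There is a set $\mathcal H$ with $|\mathcal H|\ge2^K|\mathcal D|$ on which $\mathrm{pen}=0$. For uniform $z\in\mathcal H$, each pair $(z_u,z_v)$ has law $\pi^\sigma_{uv}$.*

Enforcing $\mathrm{pen}=0$ directly would need large weights. We instead store each bit as the phase of a block of $O(m)$ spins, from which it can be read with noise $O(m^{-1/2})$. This noise level is the source of the exponent in $\sqrt{N\kappa}$.

**Lemma 6.2.** ***(Blocks)*** *Assume $(\Delta-1)\tanh\beta>1$, and fix $d$. Given a power of two $m\ge4$, a randomized $\mathrm{poly}(m)$-time algorithm outputs:*

- *a zero-field Ising model $\nu$ with $O(m)$ variables, maximum degree $\Delta$, and couplings in $[0,\beta]$;*
- *distinct variables $y_{l,i}$ for $l\le m$ and $i\le d$, called ports, each of degree at most $\Delta-1$;*
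- *an efficiently computable phase $\mathrm{ph}(y)\in\{\pm1\}$ with $\mathrm{ph}(-y)=-\mathrm{ph}(y)$.*

*Let $\nu_\pm$ be $\nu$ conditioned on the phase. With probability at least $m^{-1/2}$ over the construction, the following holds. Every port has mean at least $c$ under $\nu_+$. For independent $y,y'\sim\nu_+$, each sum $X=\sum_ly_{l,i}$ or $X=\sum_ly_{l,i}y'_{l,i'}$ satisfies*

$$\|X-\mathbf EX\|_p\le C_p\sqrt m\qquad\text{for every }p\ge2 .$$

## 7 Discussion

Above the uniqueness threshold, and assuming NP ≠ RP, the conjectured advantage of tractable MCLE over MPLE is at most a constant factor in the worst case, throughout the range of Theorem 5.1.

Larger components can still help on particular graphs. On a square grid, take $b\times b$ components separated by a set $S$ of $O(N/b)$ vertices. Their composite loss differs from the log loss by $\mathbf E_P[-\log P_\theta(Y_S)]\in[0,C|S|]$, so its minimizer has regret $O(N/b)$. For misspecification $\eta N$, this improves on the bound of Theorem 4.2 once $b\gg\eta^{-1/2}$.

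Several questions remain open. We do not know whether the logarithm in Theorem 5.2 can be removed, or what happens exactly at the threshold. Our lower bounds also do not cover learners that output hypotheses other than pairwise models.

## 8 Appendix

### 8.1 Tools

We use the change-of-measure inequality

$$\mathbf E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbf E_Qe^f\tag{1}$$

and four published results.

**Gap formulas [2, 18].** A Boolean formula of size $M$ can be converted in polynomial time into an equisatisfiable gap formula of any prescribed size $K\ge\mathrm{poly}(M)$. The size is adjusted by taking disjoint copies.

**Sampling [19].** A zero-field ferromagnetic Ising model can be sampled to total variation error $\delta$ in time polynomial in its size and $1/\delta$.

**Self-avoiding walk tree [24].** In an Ising model with some variables pinned, the marginal at $i$ equals the root marginal on the tree of self-avoiding walks from $i$. Copies of pinned variables keep their values. Walks that close a cycle end in leaves pinned by a rule that depends only on the graph.

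**Gadgets [7, 11, 21, 22].** Suppose $(\Delta-1)\tanh\beta>1$ and $e^{2\beta}$ is rational. There is $q\in(0,1)$ with the following property. Given $k$ and $\varepsilon$, a randomized $\mathrm{poly}(k/\varepsilon)$-time algorithm outputs a graph of maximum degree $\Delta$ with $k$ terminals of degree at most $\Delta-1$. Consider the zero-field Ising model on this graph with couplings $\beta$. With probability at least $3/4$, every terminal assignment $\tau$ has probability within a factor $e^{\pm\varepsilon}$ of

$$\tfrac12\big(Q_+(\tau)+Q_-(\tau)\big),\qquad Q_\pm(\tau)=\prod_i\frac{1\pm q\tau_i}2.\tag{2}$$

The statement in [7] concerns a bipartite antiferromagnet, whose terminals are multiplicatively close to a product law in each of two phases. Negating one side and averaging over the global spin flip gives (2).

### 8.2 Regret Bounds

For $\delta=\theta-\theta^*$, let $\delta_{(i)}$ consist of the coordinates for vertex $i$ and its incident edges.

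**Lemma 8.1.** *For every vertex set $A$ and every $\theta\in\Theta$,*

$$\mathbf E_{\theta^*}\sqrt{\frac{P_\theta(Y_A\mid Y_{\setminus A})}{P_{\theta^*}(Y_A\mid Y_{\setminus A})}}\le\exp\Big(-c\sum_{i\in A}\|\delta_{(i)}\|_2^2\Big).$$

**Proof:** Color the square of $G$ with $\Delta^2+1$ colors. Some color class gives a set $I\subseteq A$, with pairwise distances at least 3, that carries at least a $1/(\Delta^2+1)$ fraction of the sum.

Factor the likelihood ratio into the ratio for $Y_{A\setminus I}$ given $Y_{\setminus A}$, which has mean 1, and the single-site ratios for $i\in I$. Average over $Y_I$ and apply Cauchy–Schwarz. The expectation is at most $(\mathbf E\prod_{i\in I}a_i^2)^{1/2}$, where

$$a_i=\frac{\cosh((h_i+h_i^*)/2)}{\sqrt{\cosh h_i\cosh h_i^*}}\le e^{-c(h_i-h_i^*)^2}.$$

Here $h_i,h_i^*$ are the local fields at $i$ under the two parameters. The inequality holds because $\log\cosh$ is strongly convex on bounded intervals.

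Some assignment to the neighbors of $i$ gives $|h_i-h_i^*|=\|\delta_{(i)}\|_1\ge\|\delta_{(i)}\|_2$. Conditioned on all other variables, it has probability at least $p=(1+e^{2(\Delta+1)\beta})^{-\Delta}$. The neighborhoods are disjoint, so

$$\mathbf E\prod_{i\in I}a_i^2\le\prod_{i\in I}\Big(1-p\big(1-e^{-2c\|\delta_{(i)}\|_2^2}\big)\Big).$$

Since each $\|\delta_{(i)}\|_2$ is bounded, the lemma follows. ■

**Proof of Theorem 4.1:** By the Markov property, the components in one group may be merged without changing the loss. So assume that there are $\chi$ components.

Let $\Theta_0\subset\Theta$ be a $1/n$-net in $L_1$ of size at most $(\beta rn+1)^r$. For $\theta\in\Theta_0$, put

$$U_\theta=\exp\Big(\frac{cn}{\chi}\|\theta-\theta^*\|_2^2-\frac n{2\chi}\big(\hat\ell_{CL}(\theta)-\hat\ell_{CL}(\theta^*)\big)\Big).$$

If the samples come from $P_{\theta^*}$, then Hölder's inequality and Lemma 8.1 give $\mathbf EU_\theta\le1$.

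Let $\theta'$ be the net point nearest $\hat\theta$. Each component's loss is 2-Lipschitz in $L_1$, so $\hat\ell_{CL}(\theta')-\hat\ell_{CL}(\theta^*)\le3\chi/n$. Hence

$$\exp\big(cn\|\theta'-\theta^*\|_2^2/\chi\big)\le e^{3/2}\sum_{\theta\in\Theta_0}U_\theta.$$

Applying (1) to $P^{\otimes n}$ and $P_{\theta^*}^{\otimes n}$ gives

$$\frac{cn}\chi\,\mathbf E\|\theta'-\theta^*\|_2^2\le n\kappa(P)+\tfrac32+r\log(\beta rn+1).$$

Finally, $\|\hat\theta-\theta'\|_2\le1/n$. ■

**Proof of Theorem 4.2:** We have $R(\theta)\le2\|\delta\|_1\le2\sqrt r\|\delta\|_2$. With Theorem 4.1, this gives the square-root bound.

Next, let $s>0$, and suppose $\nabla^2\log Z\preceq B\cdot I$ on the segment from $\theta^*-s\delta$ to $\theta$. Apply (1) with $Q=P_{\theta^*}$ and $f=s\log(P_{\theta^*}/P_\theta)$:

$$\begin{aligned}sR(\theta)&\le\kappa(P)+\log Z(\theta^*-s\delta)+s\log Z(\theta)-(1+s)\log Z(\theta^*)\\&\le\kappa(P)+\tfrac12B(s^2+s)\|\delta\|_2^2.\end{aligned}\tag{3}$$

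The Hessian is $\mathrm{Cov}(\phi)$, so we may always take $B=r$ and $s=1$. This gives the bound $C\chi N\kappa_n$.

Now suppose $(\Delta-1)\tanh\beta<1$. Choose $s>0$ so that $\vartheta=\tanh((1+2s)\beta)$ satisfies $(\Delta-1)\vartheta<1$. Let $\Gamma_{ij}$ be the sum of $\vartheta^{\text{length}}$ over self-avoiding walks from $i$ to $j$. The row sums of $\Gamma$ are bounded.

On a tree, the map $x\mapsto\operatorname{artanh}(\tanh\theta_e\tanh x)$ passes a field along an edge $e$. Along the segment, this map is bounded and $\vartheta$-Lipschitz. By the self-avoiding walk tree, changing a pinned $y_j$ therefore changes the marginal at $i$ by at most $C\Gamma_{ij}$, under any other pinning.

Conditioning on one variable at a time gives $|\mathrm{Cov}(\phi_e,\phi_f)|\le C\sum_{i\in e,j\in f}\Gamma_{ij}$ for features with supports $e,f$. So $\mathrm{Cov}(\phi)$ has bounded absolute row sums, and (3) holds with $B=C$. ■

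### 8.3 Concealed Solutions

**Proof of Lemma 6.1:** Take a bounded-degree expander multigraph on $[K]$ in which every set $S$ with $|S|\le K/2$ has at least $|S|$ outgoing edges.

*Equations.* The *secret bits* are the formula variables $x$ and, for each $l\in[K]$, bits $\omega^0_l,\omega^1_l,w_{l,1},\dots,w_{l,5}$. There are also *signal bits* $b_{l,1},\dots,b_{l,4}$. Put $A_l=b_{l,1}\oplus b_{l,2}$ and $B_l=b_{l,3}\oplus b_{l,4}$.

Let $C^s_l(x)$ be the cubic polynomial that indicates violation of clause $l$ of $\Phi_s$. Impose the following equations over $\mathbb F_2$:

- (a) $\omega^s_l=\omega^s_{l'}$ for $s\in\{0,1\}$ and each expander edge $ll'$;
- (b) $\omega^s_lC^s_l(x)=0$ for each clause of each formula;
- (c) $(1+\omega^0_l+\omega^1_l)\,w_{l,i}=0$;
- (d) $A_l+B_l=\omega^0_l+\omega^1_l$, $\ \omega^0_lA_l=0$, and $\omega^1_lB_l=0$.

Define $t=\sum_l(A_l-B_l)$ over the integers. It is quadratic in the signal bits.

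*Encoding.* Replace each secret bit by the sum of nine *shares*. Call shares and signal bits *base bits*. After expansion, each equation has the form $\sum_{a\in I}g_a=0$ with $3\le|I|=O(1)$. Each $g_a$ is a product of at most four base bits, at most one of which is a signal bit.

For each equation, introduce a *mask* $f_{aa'}$ for every unordered pair in $I$. Replace the equation by the Tseitin *checks*

$$\sum_{a'\ne a}f_{aa'}=g_a\qquad(a\in I).$$

Given the base bits, these checks are solvable exactly when the equation holds. The number of solutions then does not depend on the base bits.

For each check, introduce a bit $e_\alpha$ for every satisfying assignment $\alpha$ to its variables $\xi$. Let $\mathrm{pen}$ be the sum over checks of the integer

$$\Big(\sum_\alpha e_\alpha-1\Big)^2+\sum_\xi\Big(\xi-\sum_\alpha\alpha(\xi)e_\alpha\Big)^2.$$

This term vanishes exactly when the check holds and $e$ indicates the current assignment.

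The vector $z$ lists the base bits, masks and indicators, recoded as $\pm1$. The size and coefficient bounds follow from the construction. Every solution of (a)–(d) has the same number of encodings with $\mathrm{pen}=0$.

*The two sets.* Let $\mathcal D$ consist of the encodings of all solutions with $\omega^0=\omega^1=0$. In these solutions $x$ is arbitrary, $w=0$, and $A_l=B_l$. There are $2^{3K}8^K$ of them. Linear algebra gives a uniform sampler for $\mathcal D$.

Let $\mathcal H$ consist of the encodings of solutions with $\omega^\sigma=1$, $\omega^{1-\sigma}=0$, and $x$ a fixed satisfying assignment of $\Phi_\sigma$. Here $w$ is arbitrary and $(A_l,B_l)=(\sigma,1-\sigma)$. There are $2^{5K}4^K$ such solutions, so $|\mathcal H|=2^K|\mathcal D|$.

*Pair marginals.* Each coordinate of $z$ is a base bit or is determined by the variables of one check. Fix base bits that satisfy all equations, and consider two checks.

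Every assignment to their masks that satisfies these two checks extends to a full solution, in the same number of ways. Indeed, the remaining checks of each equation form a system of the same kind on a nonempty complete graph, with the correct total parity. So the masks of the two checks are uniform subject to those checks.

The conditional law of two coordinates therefore depends on at most eight shares and at most two signal bits. Any eight shares are uniform and independent of the secret and signal bits.

For $s\in\{0,1\}$, define $\pi^s_{uv}$ by the following experiment. Draw the relevant shares uniformly. Draw the signal bits uniformly subject to $(A_l,B_l)=(s,1-s)$. Then draw the masks uniformly subject to the relevant checks. This law is computable without a satisfying assignment, and $\pi^\sigma_{uv}$ is the pair law on $\mathcal H$.

On $\mathcal D$, any two distinct signal bits are uniform and independent. The same is true in the average of the two experiments. Hence the pair law on $\mathcal D$ is $(\pi^0_{uv}+\pi^1_{uv})/2$.

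*Property 1.* Let $V=\mathrm{pen}(z)$, so that at most $V$ equations fail. If $V\ge\gamma K/20$, then $\mathrm{dist}(z,\mathcal D)\le L\le CV$. Assume otherwise.

By (a) and expansion, each of $\omega^0,\omega^1$ is within distance $V$ of a constant vector. For $\omega^{1-\sigma}$ that vector is zero, since otherwise (b) would give an assignment violating at most $2V<\gamma K$ clauses of $\Phi_{1-\sigma}$.

If $\omega^\sigma$ is near the all-ones vector, then (d) gives $(A_l,B_l)=(\sigma,1-\sigma)$ for all but $3V$ indices. Thus $t_\sigma\ge K-6V\ge K/2$.

Otherwise, all but $3V$ indices have $\omega^0_l=\omega^1_l=0$, $w_l=0$ and $A_l=B_l$. Change $O(V)$ base bits so that this holds for all $l$. Then recompute the masks and indicators of the $O(V)$ equations that contain a changed bit or a nonzero penalty. This reaches $\mathcal D$ with $O(V)$ changes. ■

### 8.4 Blocks

**Proof of Lemma 6.2:** Decrease $\beta$ slightly so that $e^{2\beta}$ is rational and the hypothesis still holds. Put $\vartheta=\tanh\beta$, $m=2^h$, and $k_j=k_0(j+1)^2$ for a large constant $k_0\ge d$.

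*Construction.* Arrange gadgets in a complete binary tree, with $2^{h-j}$ copies of one gadget at each level $j=1,\dots,h$. A level-$j$ gadget satisfies (2) with $\varepsilon=1/k_j$. Its terminals form one input bundle of size $k_j$ and two output bundles of size $k_{j-1}$.

Match each output bundle to a child's input bundle, with couplings $\beta$. The $m$ output bundles at level 1 stay free, and each supplies $d$ ports. The phase is the majority of the root's outputs, with ties broken by its first output.

The size is $\sum_j2^{h-j}\mathrm{poly}(k_j)=O(m)$. All $h$ gadgets satisfy (2) with probability at least $(3/4)^h\ge m^{-1/2}$. Assume that they do.

*Transition law.* The outputs of the gadgets form a Markov chain down the tree. For bundle values $a$, let $W_\pm(a)=\prod_i(1\pm q\vartheta a_i)$. This is proportional to $\sum_\tau Q_\pm(\tau)e^{\beta a\cdot\tau}$.

Let $M(a)$ be the total weight of the subtree below a bundle with values $a$, including the matching edges. Set $M=1$ for a free bundle. The function $M$ is even.

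Suppose the top gadget of the subtree has level $j$. By (2), the weight of its outputs $o=(o',o'')$ is, up to a constant and a factor $e^{\pm1/k_j}$,

$$\big(W_+(a)Q_+(o)+W_-(a)Q_-(o)\big)M(o')M(o'').$$

Summing over $o$ and using evenness shows that $M\propto W_++W_-$ up to the same factor. Substitute the corresponding estimate for the two children. The law of $o$ given $a$ is then within $e^{\pm6/k_{j-1}}$ of

$$\frac{W_+(a)\mu_+(o)+W_-(a)\mu_-(o)}{W_+(a)+W_-(a)},\tag{4}$$

where $\mu_\pm(o)\propto Q_\pm(o)\,(W_++W_-)(o')\,(W_++W_-)(o'')$. At level 1, $\mu_\pm=Q_\pm$. At the root, (4) holds with equal weights.

*Stability.* Call $o$ *nice* if both of its bundles have average at least $q/2$. Under $\mu_+$, a bundle of size $k$ consists of i.i.d. spins with mean at least $q$, apart from a mixture component of weight at most $\big(\frac{1-q^2\vartheta}{1+q^2\vartheta}\big)^k$. Also, $W_-(a)/W_+(a)\le e^{-ck_j}$ when the parent is nice.

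Given a nice parent, (4) and Hoeffding's inequality therefore give

$$\Pr(o\text{ not nice})\le Ce^{-ck_{j-1}},\qquad\Pr(o)\ge(1-C/k_{j-1})\,\mu_+(o),\tag{5}$$

with constants independent of $k_0$. The first bound also holds for the root under $\nu_+$.

Under $\nu_+$, a given level-$j$ gadget and all its ancestors are thus nice except with probability $Ce^{-ck_0j^2}$. By (5) at level 1, each port has mean at least $q/2$ when $k_0$ is large.

*Moments.* Generate the chain from independent seeds. The root's seed is its output. Every other seed is a random map from the parent's output to the gadget's output. By (5), we can choose this map to be constant on nice inputs with probability at least $1-C/k_{j-1}$.

Resample one seed at level $j$, and fix a free bundle below it. The bundle can change only in two cases:

- some gadget on the path, at level at least $\lceil j/2\rceil$, is not nice in one of the two runs;
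- none of the path's maps at levels $\lceil j/2\rceil,\dots,j-1$ is constant on nice inputs.

So it changes with probability at most

$$p_j=Ce^{-cj^2}+(C/j^2)^{\lfloor j/2\rfloor},$$

which decays faster than every exponential.

There are $2^j$ free bundles below the seed. The Doob martingale difference of $X$ for this seed therefore has $L_p$ norm at most $2^{j+1}p_j^{1/p}$. Burkholder's and Minkowski's inequalities give

$$\|X-\mathbf EX\|_p^2\le C_p\sum_{j=1}^h\frac m{2^j}\,4^jp_j^{2/p}\le C_p'\,m.\qquad■$$

### 8.5 The Reduction

It suffices to solve the following *selection problem* with constant advantage: given gap formulas $\Phi_0,\Phi_1$ of which exactly one is satisfiable, find that one.

Indeed, amplify by majority vote, and fix the variables of a satisfiable formula one at a time. At each step, apply selection to the gap versions of the two restrictions. If both are satisfiable, either answer is safe. The final assignment can be verified, so this gives NP = RP.

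For the same reason, we may assume that the construction in Lemma 6.2 succeeds, since the whole procedure can be repeated $O(\sqrt m)$ times. Below, $m$ exceeds a large constant, $K\ge\log m$, and $\Phi_\sigma$ is the satisfiable formula.

*Lifting.* Take one block $y^u$ for each coordinate $z_u$ in Lemma 6.1. At each block, give each monomial of $\mathrm{pen}$ or $t$ that contains $z_u$ its own port index. This needs $d=O(1)$.

Lift $z_u$ to $\sum_ly^u_{l,i}$ and $z_uz_v$ to $\sum_ly^u_{l,i}y^v_{l,i'}$, each divided by its mean under positive phases. Write $\tilde f$ for the resulting lift of a polynomial $f$ on these monomials. The graph $G$ consists of the blocks and these matchings. It has maximum degree $\Delta$ and at most $C_0Km$ vertices, and it does not depend on $\sigma$.

Write $\mathbf E[\,\cdot\mid z]$ for the expectation over independent blocks $y^u\sim\nu_{z_u}$. Then $\mathbf E[\tilde f\mid z]=f(z)$. If $f$ has coefficients $O(\log m)$, we claim that

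$$\log\mathbf E[e^{\tilde f}\mid z]\le f(z)+O(K\log^2m/m).\tag{6}$$

To see this, let $\xi$ be a centered lifted monomial. It is bounded, and $\|\xi\|_p\le C_pm^{-1/2}$. For $|s|=O(\log m)$ and a large fixed $p$,

$$\mathbf Ee^{s\xi}\le1+s^2\mathbf E\xi^2+m^{O(1)}\Pr(|s\xi|>1)\le1+O(\log^2m/m).$$

Split the monomials into $2d$ classes such that those in one class use disjoint blocks. Independence within classes and Hölder's inequality across classes prove (6).

*A model that fits.* Choose a constant $\lambda$ with $2^Le^{-\lambda K/2}\le e^{-K}$. Put $\Lambda=C(\lambda+\log m)$, with $C$ as in property 1 of Lemma 6.1. Define

$$F=\Lambda\,\widetilde{\mathrm{pen}},\qquad T=\lambda\,\tilde t_\sigma,\qquad P_{\theta^\circ}(y)\propto e^{-F-T}\prod_u\nu(y^u).$$

The new fields and couplings are $O(\log m/m)$, so $\theta^\circ\in\Theta$. The reduction never needs to know $\theta^\circ$.

Consider the weight $e^{-\Lambda\mathrm{pen}(z)-\lambda t_\sigma(z)}$. If $\mathrm{dist}(z,\mathcal D)\le C\,\mathrm{pen}(z)$, it is at most $m^{-\mathrm{dist}(z,\mathcal D)}$, because $t_\sigma\ge-\mathrm{dist}(\cdot,\mathcal D)$. All other points have total weight at most $e^{-K}\le1/m$. Hence

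$$\frac1{|\mathcal D|}\sum_{z\notin\mathcal D}e^{-\Lambda\mathrm{pen}(z)-\lambda t_\sigma(z)}\le\Big(1+\frac1m\Big)^L-1+\frac1m\le e^{2L/m}-1.\tag{7}$$

*The test statistic.* Let $P_{\mathcal D}$ draw $z$ uniformly from $\mathcal D$ and then draw independent blocks with phases $z$. Define $P_{\mathcal H}$ in the same way from $\mathcal H$. We can sample $P_{\mathcal D}$ to any inverse-polynomial accuracy, by sampling $\nu$ and flipping each block to the required phase.

For a quadratic polynomial $g(y)$, define $\mathbf E^sg$ one monomial at a time, drawing the one or two relevant phases from $\pi^s$. Put $S(g)=(\mathbf E^0g-\mathbf E^1g)/2$. By Lemma 6.1,

$$\mathbf E_{P_{\mathcal H}}g-\mathbf E_{P_{\mathcal D}}g=(-1)^\sigma S(g).\tag{8}$$

If $g$ has polynomially bounded coefficients, sampling estimates $S(g)$ within 1 in polynomial time. So, for large $K$, selection is solved by any such $g$ with

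$$(-1)^\sigma S(g)\le-K/6.\tag{9}$$

In both proofs below, we pad the graph to $N$ vertices with isolated uniform spins. In both, $K=N^{\Omega(1)}$, so $N$ can be taken polynomial in the size of the original formula.

**Proof of Theorem 5.2:** Give the learner samples from $P_{\mathcal D}$. Both $F$ and $T$ have mean zero under $P_{\mathcal D}$. By (6) and (7),

$$\kappa(P_{\mathcal D})\le\mathrm{KL}(P_{\mathcal D}\|P_{\theta^\circ})=\log\Big(\frac1{|\mathcal D|}\sum_z\mathbf E[e^{-F-T}\mid z]\Big)\le\frac{CK\log^2m}m.$$

Let $m$ be the least power of two above $C_1\sqrt{N/\kappa}\,\log(2N/\kappa)$, and let $K=\lfloor N/(C_0m)\rfloor$. For a large constant $C_1$, the last display is at most $\min\{\kappa,K/4\}$. Also, $K=\Theta\big(\sqrt{N\kappa}/\log(2N/\kappa)\big)$.

If $c$ is small, then with probability at least $2/3$ the learner returns a model $P'\propto e^g$ with $\mathrm{KL}(P_{\mathcal D}\|P')\le K/2$.

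The laws $\nu_+$ and $\nu_-$ have equal entropy and disjoint supports. So the entropy of $P_{\mathcal H}$ exceeds that of $P_{\mathcal D}$ by at least $K\log2$. The Gibbs variational inequality gives $\log\sum_ye^{g(y)}\ge\mathbf E_{P_{\mathcal H}}g+H(P_{\mathcal H})$. With (8), this yields

$$\mathrm{KL}(P_{\mathcal D}\|P')\ge K\log2+(-1)^\sigma S(g).$$

Since $\log2-\frac12>\frac16$, we obtain (9). ■

The logarithm in this proof comes from the fluctuations of $F$. We remove it by building those fluctuations into the data.

**Proof of Theorem 5.1:** Let $m$ be the least power of two above $C_1\sqrt{N/\kappa}$, and put

$$K=\lfloor N^{\epsilon/6}\rfloor,\qquad J=\lfloor N/(C_0Km)\rfloor.$$

Then $m\ge K^3$, $J\to\infty$, and $JK=\Theta(\sqrt{N\kappa})$. Use $J$ disjoint copies of $G$. The data are independent across copies, each with law

$$P=P_{\mathcal D}\,e^{-F}/Z_1,\qquad Z_1=\mathbf E_{P_{\mathcal D}}e^{-F}.$$

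By Jensen's inequality and (6), $1\le Z_1\le2$ for large $N$.

*Sampling.* Under $P_{\mathcal D}$, we have $\|F\|_p\le C_pK\log m/\sqrt m$ for every $p\ge2$. Since $m\ge K^3$ and $m\ge N^{\epsilon/2}$,

$$P_{\mathcal D}(|F|>1)=N^{-\omega(1)}.\tag{10}$$

Accept a draw from $P_{\mathcal D}$ with probability $\min\{1,e^{-F-1}\}$. The acceptance rate is at least a constant. By (6), (10) and Cauchy–Schwarz, the result is within total variation $N^{-\omega(1)}$ of $P$.

The function $F$ does not depend on $\sigma$. It can be evaluated to any inverse-polynomial accuracy by estimating the port means. We can therefore simulate all of the learner's samples with total error $o(1)$.

*Misspecification.* By (6) and (7), the phases outside $\mathcal D$ contribute $O(K/m)$ in

$$\mathrm{KL}(P\|P_{\theta^\circ})=\mathbf E_PT+\log\big(\mathbf E_Pe^{-T}+O(K/m)\big).$$

Using $\log x\le x-1$, $e^{-T}-1+T\le T^2e^{|T|}$ and $Z_1\ge1$, this is at most

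$$\mathbf E_{P_{\mathcal D}}\big[T^2e^{|T|-F}\big]+O(K/m).$$

Given $z\in\mathcal D$, the variable $T$ is a sum of $2K$ independent centered lifted monomials with bounded coefficients. So $\|T\|_4^2=O(K/m)$. By (6), $\|e^{|T|-F}\|_2=O(1)$. Cauchy–Schwarz now gives $\mathrm{KL}(P\|P_{\theta^\circ})=O(K/m)$.

The total misspecification is thus $O(JK/m)=O(N/m^2)$. This is at most $\kappa$ when $C_1$ is large.

*Decoding.* Suppose the learner has regret at most $c\sqrt{N\kappa}$. Let $\bar\theta$ be the average of its parameters over the $J$ copies. KL divergence adds over copies and is convex in the parameter. So, for small $c$ and large $N$,

$$\rho:=\mathrm{KL}(P\|P_{\bar\theta})\le K/30.$$

Put $g=\bar\theta^T\phi$ and $g_1=\sum_u\log\nu(y^u)-F$. Let $\psi$ be $g-g_1$, centered under $P$. Then

$$e^\rho=\frac1{|\mathcal D|Z_1}\sum_z\mathbf E[e^{\psi-F}\mid z].\tag{11}$$

Keeping only $z\in\mathcal D$ in (11) gives $\mathbf E_Pe^\psi\le e^\rho$. Hence

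$$\mathbf E_P|\psi|=2\,\mathbf E_P\psi_+\le2\log(1+e^\rho)\le2(\rho+\log2).$$

We have $P_{\mathcal D}\le2eP$ wherever $F\le1$, and $\|\psi\|_\infty=O(N)$. With (10), this gives $\mathbf E_{P_{\mathcal D}}|\psi|\le11\rho+9$.

Now keep only $z\in\mathcal H$ in (11). Since $\mathbf E_{P_{\mathcal H}}F=0$, Jensen's inequality gives

$$\rho\ge K\log2-\log2+\mathbf E_{P_{\mathcal H}}\psi.$$

The function $g_1$ has the same mean under $P_{\mathcal H}$ and $P_{\mathcal D}$. So (8) gives $\mathbf E_{P_{\mathcal H}}\psi=\mathbf E_{P_{\mathcal D}}\psi+(-1)^\sigma S(g)$. Combining these bounds,

$$(-1)^\sigma S(g)\le12\rho+10-K\log2\le-K/6$$

for large $K$, which is (9). ■

**Proof of Corollary 5.3:** The upper bounds follow from Theorem 4.2. For the lower bound, we may decrease $\epsilon$ so that it is rational. A learner with the stated guarantee has regret at most 2 at level $\kappa=N^{-1+\epsilon}$. This contradicts Theorem 5.1, since $\sqrt{N\kappa}\to\infty$. ■
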